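# Contributory Key Establishment over a Pair of Independent Broadcast Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study secret key establishment over two independent discrete memoryless broadcast channels in opposite directions, with the added requirement that neither party can control the key. A party who deviates from the protocol, without access to the eavesdropper's outputs, may cause an abort but must not be able to steer the key into an exponentially small fraction of the key space. We call the best rate the *contributory key capacity* and prove single-letter lower and upper bounds on it. The bounds coincide for three classes of channels, including all pairs that leak nothing to the eavesdropper. For every pair of channels, the capacity is within a factor of two of the minimum of the ordinary secret-key capacity and an explicit single-letter quantity, and this factor is sharp. Finally, we give a family of degraded channels whose secret-key capacity is 1 and is attained in one round. Along this family the contributory capacity converges to an explicit constant, about 0.81, while the best rate with a sublinear number of rounds converges to 2/3.

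## I. Introduction

In information-theoretic Secret Key Establishment (SKE), Alice and Bob use noisy resources to obtain a common key that is hidden from an eavesdropper, Eve. Wyner [1] and Csiszár and Körner [2] found the best rate when the resource is one Discrete Memoryless Broadcast Channel (DMBC). Maurer [3] and Ahlswede and Csiszár [4] added a free public channel. Ahmadi and Safavi-Naini [5], [6] introduced the *2DMBC* setup, which has one DMBC in each direction and charges for every channel use. They showed that when both DMBCs are degraded, it is optimal for one party to pick the key and send it in a single round.

The same work distinguishes such key transport from key agreement, and remarks that agreement might be safer because no single party determines the key [5, Sec. I-B]. Its security definition does not express this property. In computational cryptography the issue is known as *key control*, and combining inputs from both parties does not resolve it, since whoever speaks last can adapt [7]. We ask what it costs, in the 2DMBC setup, to produce a key that neither party controls.

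Two lines of work are close to this question. The first concerns honest parties with no private randomness. Venkatesan and Anantharam [8] found the common randomness capacity of two opposite channels in this case, and Ahmadi and Safavi-Naini [9] studied the version with an eavesdropper. The second concerns distrustful parties with no secrecy requirement. It includes the selection of a random string over a noiseless channel [10], coin tossing from a noisy channel [11], and the extension of a short coin toss to a long one [12]. There, noiseless communication is free. Our problem has distrust, secrecy and a communication cost together, and to our knowledge its capacity has not been studied.

### A. Our work

We define the contributory key capacity $C_{con}$. We write $C_{sk}$ for the ordinary secret-key capacity and $C_{coin}$ for the value of $C_{con}$ when Eve is removed. Below, $\bar Y$ is the minimal sufficient statistic of a channel output $Y$, and $\lambda_f,\lambda_b$ are the fractions of forward and backward uses.

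*1) Lower bound:* Each party builds its next message partly from the noise it has just received. The other party verifies this by an audit of negligible rate.

*2) Upper bound:* We prove a bound for any number of rounds and show that it is attained in three classes. In particular, for every pair of channels,

$$C_{coin}=\max_{\lambda_f,\lambda_b,P_{X_f},P_{X_b}}\min\{\lambda_fI(X_f;Y_f)+\lambda_bI(X_b;Y_b),\ \lambda_fH(\bar Y_f),\ \lambda_bH(\bar Y_b)\}.\tag{1}$$

For every 2DMBC, $C_{con}$ lies between $\frac12\min\{C_{sk},C_{coin}\}$ and $\min\{C_{sk},C_{coin}\}$, and both constants are sharp.

*3) Degraded 2DMBCs:* For one degraded family we find the limit of $C_{con}$ exactly. Approaching it requires a number of rounds proportional to the number of channel uses.

### B. Discussion

*1) Noise can raise the capacity:* By (1), two noiseless binary channels give $C_{coin}=1/2$. If both erase each symbol with probability $1/4$, the value rises to $3/4$, their full Shannon capacity.

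*2) The number of rounds:* Ordinary SKE never needs a linear number of rounds, because many copies of a protocol can run in parallel. Theorem 5 shows that this fails for contributory keys. A party who sees a long block of noise before replying has more influence than one who must reply symbol by symbol. This resembles the gap between block and causal source coding [13].

*3) Earlier techniques:* Recycling noise into messages comes from [8], and finishing with an extractor is as in [12]. The role of the minimal sufficient statistic in detecting false reports is familiar from [14]. We score reports by a proper scoring rule, as in peer prediction [15], and use an elementary classical form of entropy accumulation [16]. The converse in Section V uses the functional representations of Li and El Gamal [17].

### C. Notation

Channel and auxiliary alphabets are finite, and logarithms have base 2. Bold letters denote sequences. We write $h$ for binary entropy, $[x]_+=\max\{0,x\}$, $[n]=\{1,\dots,n\}$, and $X\leftrightarrow Y\leftrightarrow Z$ for a Markov chain. The fraction of its ambient set that a set $T$ occupies is $\mu(T)$.

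### D. Paper organization

Section II defines the problem. Sections III and IV state the bounds, Section V treats degraded channels, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries and Definitions

A 2DMBC consists of independent DMBCs $X_d\to(Y_d,Z_d)$, $d\in\{f,b\}$. Alice inputs $X_f$ and Bob receives $Y_f$. Bob inputs $X_b$ and Alice receives $Y_b$. Eve receives $Z_f$ and $Z_b$.

A protocol has a fixed schedule of $N=n_f+n_b$ channel uses. A *round* is a maximal run of uses in one direction. Each input is computed from the sender's view, which includes private randomness. At the end the parties output $S_A,S_B\in\mathcal S\cup\{\bot\}$, where $\bot$ means abort. A *strategy* of a cheating party is any randomized rule for choosing inputs from that party's own view. The cheater does not see Eve's outputs.

**Definition 1.** A protocol is *$(R,\delta)$-secure* if, when both parties are honest,

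$$\log|\mathcal S|\ge N(R-\delta),\tag{2a}$$
$$\Pr(S_A=S_B\ne\bot)\ge1-\delta,\tag{2b}$$
$$H(S_A|View_E)\ge(1-\delta)\log|\mathcal S|.\tag{2c}$$

It is *$(R,\delta)$-contributory* if, in addition, every strategy of Bob against an honest Alice satisfies

$$\Pr(S_A\in T)\le\delta\quad\text{for all }T\subseteq\mathcal S\text{ with }|T|\le|\mathcal S|^{1-\delta},\tag{2d}$$

and the same holds with the roles exchanged.

Like weak secrecy, (2d) is a condition on rates. Vanishing bias cannot be required for all channels, since it is impossible over noiseless ones.

**Definition 2.** The *contributory key capacity* $C_{con}$ is the supremum of the rates $R$ for which there is a sequence of $(R,\delta)$-contributory protocols with $N\to\infty$ and $\delta\to0$. It is zero if there is no such positive rate. Requiring $o(N)$ rounds defines $C^{sub}_{con}$. Dropping (2d) defines $C_{sk}$. Replacing $Z_f$ and $Z_b$ by constants defines $C_{coin}$.

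Thus $C_{sk}$ is the capacity of [5], stated for nearly uniform keys.

**Definition 3.** Delete the output letters of $X\to Y$ that never occur. Call $y$ and $y'$ equivalent if the vectors $(P(y|x))_x$ and $(P(y'|x))_x$ are proportional. The *reduced output* $\bar Y$ is the class of $Y$.

We have $X\leftrightarrow\bar Y\leftrightarrow Y$, with a law $P_{Y|\bar Y}$ that does not depend on the input. The reduced alphabet has one letter exactly when the channel has zero capacity.

## III. The Contributory Key Capacity: Lower Bound

Let $\lambda_f,\lambda_b\ge0$ sum to 1, and let $U_d\leftrightarrow V_d\leftrightarrow X_d\leftrightarrow(Y_d,Z_d)$ for each $d$. Define

$$I_d=\lambda_dI(V_d;Y_d),\qquad s_d=\lambda_d[I(V_d;Y_d|U_d)-I(V_d;Z_d|U_d)],$$
$$\sigma_d=\lambda_dH(\bar Y_d|V_d,Z_d),\qquad \nu_d=\lambda_d\min H(\bar Y'_d|X'_d).$$

The minimum is over inputs $X'_d$ whose reduced output $\bar Y'_d$ has the same law as $\bar Y_d$. Here $\nu_d$ measures the noise that the sender cannot remove without changing the output statistics, and $\sigma_d$ measures the noise hidden from Eve.

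**Theorem 1.** For $0\le\alpha_f\le\min\{\nu_f,I_b\}$ and $0\le\alpha_b\le\min\{\nu_b,I_f\}$,

$$C_{con}\ge C^{sub}_{con}\ge\min\{I_f+\alpha_f,\ \ I_b+\alpha_b,\ \ s_f+s_b-[\alpha_f-\sigma_f]_+-[\alpha_b-\sigma_b]_+\}.\tag{3}$$

*Proof:* Appendix A.

We outline the protocol when Eve is absent. The parties alternately send codewords. Each message begins with a hash of the block its sender last received, and the rest is random. Alice can rely on her own messages, of rate $I_f$. She can also rely on Bob's hashes, of rate $\alpha_f$, provided he computes them correctly.

To enforce this, Alice secretly perturbs a small fraction of her inputs. Later she asks Bob for his outputs in a few random blocks, and scores how well his report predicts her actual inputs. Any false report of $\bar Y_f$ has a worse expected score than the truth, even if Bob knows the codeword. Bob audits Alice in the same way. The key is then extracted from all the messages.

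## IV. The Contributory Key Capacity: Upper Bound

**Theorem 2.** For every 2DMBC,

$$C_{con}\le\max_{\lambda_f,\lambda_b,P_{X_f},P_{X_b}}\min\{\lambda_fI(X_f;Y_f|Z_f)+\lambda_bI(X_b;Y_b|Z_b),\ \lambda_fH(\bar Y_f),\ \lambda_bH(\bar Y_b)\}.\tag{4}$$

*Proof:* Appendix B.

**Theorem 3.** Equality holds in (4), and $C_{con}=C^{sub}_{con}$, if each of the two DMBCs satisfies one of the following:

- (a) $Z$ is constant;
- (b) $Y$ is a function of $X$;
- (c) $Z$ is a function of $X$, and the distributions $P_{Y|X=x}$ are linearly independent.

In particular, (1) holds for every pair of channels.

*Proof:* Appendix C.

For two binary symmetric channels with crossover probability $p$, (1) gives $\min\{1-h(p),1/2\}$. For two binary erasure channels with erasure probability $e$, it gives $\min\{1-e,(1-e+h(e))/2\}$.

**Theorem 4.** For every 2DMBC,

$$\tfrac12\min\{C_{sk},C_{coin}\}\le C_{con}\le\min\{C_{sk},C_{coin}\}.$$

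Neither constant can be improved, even for degraded 2DMBCs.

*Proof:* Appendix D.

## V. Degraded 2DMBCs

Following [5], a DMBC is *degraded* if it is a product of a subchannel with $X\leftrightarrow Y\leftrightarrow Z$ and a subchannel with $X\leftrightarrow Z\leftrightarrow Y$. A 2DMBC is degraded if both its DMBCs are.

The bounds meet for some degraded channels outside Theorem 3. In both directions, let $X\to Y$ and $Y\to Z$ be binary symmetric with crossover probabilities $p<1/2$ and $q$. Then $C_{sk}=h(p+q-2pq)-h(p)$, and the right side of (4) is $R=\min\{C_{sk},1/2\}$. In (3), take uniform $V_d=X_d$, constant $U_d$, $\lambda_d=1/2$ and $\alpha_d=[R-I_d]_+$. This gives $C_{con}=R$ whenever $1+h(q)-h(p)\ge3R$.

The following family behaves differently.

**Definition 4.** For $m\ge2$, the 2DMBC $\mathcal D(k_f,k_b,m)$ has input $(x,r)\in\{0,1\}^{k_d}\times\{0,1\}$ in direction $d$. The channel draws $y\in[m]$ according to

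$$P(y|r)=\frac{1+(-1)^r\theta_y}{m},\qquad\theta_y=\frac{2y-m-1}{m^2}.$$

The legitimate receiver gets $(x,y)$, and Eve gets $(r,y)$.

This 2DMBC is degraded. It combines a secret noiseless link with noise that Eve sees. Since the $\theta_y$ are distinct, the reduced output is all of $(x,y)$. The divergence of $P(\cdot|r)$ from the uniform law, and hence the capacity of $r\to y$, is at most $\epsilon_m=\log(1+m^{-2})$.

Define

$$\Gamma(w)=\int_0^1\log\Big(1+\Big(\frac{1-u}{u}\Big)^w\Big)du,\qquad c^*=\inf_{w>0}\frac{1+\Gamma(w)}{w+2}.$$

**Theorem 5.** For $\mathcal D(1,1,m)$, we have $C_{sk}=1\le C_{coin}$, and

$$\tfrac23\le C^{sub}_{con}\le\tfrac23+\epsilon_m,\qquad\lim_{m\to\infty}C_{con}=c^*\ge\tfrac12\log e>0.72.$$

Every sequence of contributory protocols achieving a rate above $\frac23+\epsilon_m$ has $\Omega(N)$ rounds.

*Proof:* Appendix D.

Numerically, $c^*\approx0.81$. The right side of (4) equals 1 for this family, so (4) is not tight for all degraded channels.

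## VI. Conclusion

We defined the capacity of SKE when neither party may control the key. We determined it for three classes of 2DMBCs, and related it to $C_{sk}$ within a sharp factor of two in general. For degraded channels, the new requirement can raise the number of rounds needed from one to linear. A formula for all degraded 2DMBCs remains open, as does the case in which the cheater also sees Eve's outputs.

## Appendix A: Proof of Theorem 1, the Lower Bound

We first reduce the problem to entropy inequalities for a protocol of fixed length. Appendix D uses the same reduction.

Call a kernel $P_{X|V}$ *probing* if, for each $v$, distinct reduced outputs that are possible under $v$ give distinct posteriors $P_{X|V=v,\bar Y=\bar y}$. By Definition 3, every strictly positive kernel is probing.

A *base protocol* has $n$ channel uses and a probing kernel for each direction. To transmit, a party chooses a *nominal letter* $V$ and draws $X$ from the kernel with fresh randomness. Its *nominal view* $\Omega$ consists of the nominal letters it has chosen and the reduced outputs it has received. Each nominal letter is a randomized function of the current nominal view only. The final nominal views determine *records* $W_A,W_B\in\mathcal W$.

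**Definition 5.** A base protocol is *$(R,\epsilon)$-auditable* if there are real functions $\phi_A(\Omega_A,\bar{\mathbf Y}_f)$ and $\phi_B(\Omega_B,\bar{\mathbf Y}_b)$ such that:

- (A1) With honest parties, $\Pr(W_A\ne W_B)\le\epsilon$, and each of $H(W_A|View_E)$, $E\phi_A$ and $E\phi_B$ is at least $n(R-\epsilon)$.
- (A2) For every strategy of Bob against an honest Alice, $H(W_A)\ge E\phi_A$. The same holds with the roles exchanged.

**Lemma 1.** Let $X_f\to Y_f$ and $X_b\to Y_b$ have positive capacity, and fix $R,\kappa>0$. Suppose that for every $\epsilon>0$ there is an $(R,\epsilon)$-auditable base protocol with $\log|\mathcal W|\le\kappa n$. Then for all $R'<R$ and $\delta>0$, every sufficiently large key alphabet admits an $(R',\delta)$-contributory protocol. If the base protocols have at most $\epsilon n$ rounds, then $C^{sub}_{con}\ge R$.

*Proof.* Fix small $0<\eta\le\epsilon\le1/8$ and a corresponding base protocol. Put

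$$H_0=n(R-\epsilon),\qquad\omega=h(4\epsilon)+4\epsilon\log|\mathcal W|.$$

A Hamming ball of radius $4\epsilon L$ in $\mathcal W^L$ has at most $2^{\omega L}$ elements. Given $\mathcal S$, take the least $L$ with $\log|\mathcal S|\le L(H_0-\omega-7\eta)$. Limits below are as $L\to\infty$ and are uniform over strategies.

The parties run the base protocol $L$ times in sequence, obtaining $\mathbf W_A$ and $\mathbf W_B$. They send all later messages with error-correcting codes, at a constant number of uses per bit. We treat these messages as public and error-free. This changes honest probabilities by $o(1)$, and a cheater can do no better than choose the decoded message. A party who decides to abort still completes the schedule and does not announce the decision.

**Audit.** For a nominal letter $v$ and a reduced output $\bar y$ possible under $v$, define the loss

$$\Lambda(x;v,\bar y)=\sum_{x'}\big(\mathbb 1[x'=x]-P(x'|v,\bar y)\big)^2-\Lambda_0(v),$$

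where $\Lambda_0(v)$ makes $E[\Lambda(X;v,\bar Y)|V=v]=0$. There is $\gamma>0$ such that, for distinct possible $\bar y,\bar y'$,

$$E[\Lambda(X;v,\bar y')-\Lambda(X;v,\bar y)\mid v,\bar y]=\|P(\cdot|v,\bar y)-P(\cdot|v,\bar y')\|_2^2\ge\gamma.\tag{5}$$

Let $\Phi$ bound $|\phi_A|$ and $|\phi_B|$, and put $\eta'=\gamma\eta/(4\Phi)$.

Alice picks $\ell=\lceil\sqrt L\rceil$ distinct runs at random, and Bob reports his reduced outputs in them. She accepts if the following hold, and aborts otherwise:

1. Every reported letter is possible under her nominal letter.
2. The total loss of the reports, computed with her actual inputs, is at most $\eta'\ell$.
3. The sample average of $\phi_A$, computed with the reports, is at least $H_0-\eta$.

Bob audits Alice in the same way.

**Reconciliation.** Greedily color $\mathcal W^L$ with at most $2^{\omega L}$ colors so that distinct words within distance $4\epsilon L$ have different colors. Alice sends the color of $\mathbf W_A$. Bob takes the unique word $\mathbf W'$ of that color within distance $2\epsilon L$ of $\mathbf W_B$, and aborts if there is none.

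**Key Derivation.** Alice sends a uniform $a_1\in[L^{12}]$. Bob then sends a uniform $a_2\in[L^4]$. Unless they abort, they output $g(\mathbf W_A,a_1,a_2)$ and $g(\mathbf W',a_1,a_2)$.

Put $K=\lceil2^{L(H_0-\omega-6\eta)}\rceil$. We choose $g$ with two extractor properties.

- (G1) For each $\mathcal T\subseteq[L^4]\times\mathcal S$, fewer than $K$ pairs $(\mathbf w,a_1)$ satisfy $\Pr_{a_2}((a_2,g(\mathbf w,a_1,a_2))\in\mathcal T)>\mu(\mathcal T)+L^{-1}$.
- (G2) For each $a_2$ and $T\subseteq\mathcal S$, fewer than $K$ words $\mathbf w$ satisfy $\Pr_{a_1}(g(\mathbf w,a_1,a_2)\in T)>\mu(T)+L^{-5}$.

A uniformly random $g$ has both properties with probability tending to one. In either case, Hoeffding's inequality bounds by $e^{-2KL^2}$ the probability that $K$ given points are all exceptional for a given set. There are only $2^{O(KL)}$ choices of the points, the set and $a_2$, because $|\mathcal S|\le2^{-\eta L}K$.

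**Rate and Reliability Analysis: Proving (2a) and (2b).** The length is at most $L(n+c\omega)+o(L)$, where $c$ depends only on the channels. Since $\omega/n\le h(4\epsilon)+4\epsilon\kappa$, the rate exceeds $R'$ for small $\epsilon$. The steps after the $L$ runs add $O(1)$ rounds, so letting $\epsilon\to0$ slowly gives the claim on rounds.

With honest parties the runs are i.i.d. By (A1) and the law of large numbers, both audits accept and $\mathbf W'=\mathbf W_A$ with probability $1-o(1)$.

**Control Analysis: Proving (2d).** Let Alice be honest. For any fixed sample, the losses of the true outputs are bounded martingale differences. Their sum is therefore $o(\ell)$ in probability.

Now condition on Alice's nominal views, on Bob's view up to his report, and on the sample and the report. Each actual input $X_t$ of the $L$ runs enters the joint law only through the factor $P(X_t|V_t)P(Y_t|X_t)$. These inputs are therefore conditionally independent, with laws $P(\cdot|V_t,\bar Y_t)$.

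By (5) and Hoeffding's inequality, outside an event of probability $o(1)$, acceptance implies that at most $2\eta'\ell/\gamma$ reported letters are false. These letters change the sample average of $\phi_A$ by at most $\eta$. The sample is independent of the $L$ runs, so the true sample average is within $\eta$ of the average over all runs with probability $1-o(1)$. Writing $\phi_i$ for the true value in run $i$, we obtain

$$\Pr\Big(\text{Alice accepts},\ \sum_i\phi_i<L(H_0-3\eta)\Big)=o(1).\tag{6}$$

Let $p_i$ be the conditional probability of Alice's actual $i$th record, given everything before run $i$. By (A2), $-\log p_i-\phi_i$ has nonnegative conditional mean. Its conditional second moment is bounded. Chebyshev's inequality for martingales gives

$$-\sum_i\log p_i\ge\sum_i\phi_i-\eta L$$

with probability $1-o(1)$.

For each fixed word $\mathbf w$, conditioning run by run gives $E[\mathbb 1[\mathbf W_A=\mathbf w]/\prod_ip_i]\le1$. Hence $\Pr(\mathbf W_A=\mathbf w,\prod_ip_i\le\beta)\le\beta$ for every $\beta$. Taking $\beta=2^{-L(H_0-4\eta)}$ and using (6), we get

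$$\Pr(\text{Alice accepts},\ \mathbf W_A\in\mathcal A)=o(1)\quad\text{whenever }|\mathcal A|\le2^{L(H_0-5\eta)}.\tag{7}$$

The same holds for an honest Bob and $\mathbf W_B$.

Fix $T\subseteq\mathcal S$. For an honest Alice, apply (7) to the at most $L^4K$ words that are exceptional in (G2) for some $a_2$. A union bound over Bob's choice of $a_2$ gives

$$\Pr(S_A\in T)\le L^4\mu(T)+o(1).$$

For an honest Bob, use (G1) with $\mathcal T=[L^4]\times T$. At most $K2^{\omega L}$ words lie within distance $2\epsilon L$ of a word occurring in an exceptional pair. Applying (7) to them gives $\Pr(S_B\in T)\le\mu(T)+o(1)$. Both bounds tend to zero when $\mu(T)\le|\mathcal S|^{-\delta}$.

**Secrecy Analysis: Proving (2c).** Before $a_2$ is sent, Eve's view $\xi$ consists of her outputs $\mathbf Z$ in the $L$ runs and of messages taking at most $2^{\omega L+o(L)}$ values. A test on her final view and the key is a family of sets $\mathcal T_\xi\subseteq[L^4]\times\mathcal S$.

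For each $\mathbf z$, collect the words occurring in an exceptional pair of (G1) for some $\mathcal T_\xi$ with $\xi$ extending $\mathbf z$. There are at most $K2^{\omega L+o(L)}\le2^{L(H_0-5\eta)}$ of them. By (A1) and the conditional asymptotic equipartition property, $\mathbf W_A$ lies in the collection for $\mathbf Z$ with probability $o(1)$.

The test therefore accepts with probability at most $E\mu(\mathcal T_\xi)+o(1)$. Thus the key is within total variation $o(1)$ of a uniform key independent of Eve's view, which implies (2c). ∎

**The base protocol for Theorem 1.** Let $R$ be the right side of (3), and assume $R>0$. Since $I_d+\nu_d\le\lambda_dH(\bar Y_d)$, both $\lambda_d$ and both Shannon capacities are positive.

The quantities $I_d,s_d,\sigma_d$ are continuous, and $\nu_d$ is lower semicontinuous by compactness. At an arbitrarily small loss in $\alpha_d$ and $R$, we may therefore assume that $P_{X_d|V_d}$ is strictly positive and that $\lambda_d$ and $P_{U_dV_d}$ are rational.

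Fix a small $\eta>0$. Blocks in direction $d$ have length $\lambda_dB$, where $B\to\infty$ through suitable integers. Put

$$i_d=\lfloor B[I_d-\eta]_+\rfloor,\qquad j_d=\lfloor B[\alpha_d-3\eta]_+\rfloor,\qquad j'_d=\min\{j_d,\lfloor B[\sigma_d-3\eta]_+\rfloor\}.$$

Then $j_f\le i_b$ and $j_b\le i_f$. We use the following objects.

(i) Constant-composition superposition coding with expurgation [18] gives a code for $V_d\to Y_d$ with $i_d$ message bits and vanishing maximal error. Each codeword has joint type $P_{U_dV_d}$ with its cloud center, and there are at most $2^{\lambda_dBI(U_d;Y_d)}$ centers. Conditioning on the center shows that, for any distribution of the message $M$,

$$I(M;\mathbf Z)\le\lambda_dB[I(U_d;Y_d)+I(V_d;Z_d|U_d)]=B(I_d-s_d).\tag{8}$$

(ii) Call an input block $\mathbf x$ *regular* if its type induces a reduced output law within $\ell_1$-distance $2\zeta$ of $P_{\bar Y_d}$. By compactness, choose $\zeta>0$ so that every regular block has $H(\bar{\mathbf Y}|\mathbf X=\mathbf x)\ge B(\nu_d-\eta)$.

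(iii) There is a map $F_d$ from reduced output blocks to $\{0,1\}^{j_d}$ such that, uniformly over regular $\mathbf x$ and codewords $\mathbf v$,

$$H(F_d(\bar{\mathbf Y})|\mathbf X=\mathbf x)\ge j_d-o(B),\tag{9a}$$
$$H(F_d(\bar{\mathbf Y})|\mathbf Z,\mathbf V=\mathbf v)\ge j'_d-o(B).\tag{9b}$$

Item (iii) is the usual random coloring argument [18]. Let $Q$ be a subprobability distribution with all masses at most $2^{-j-\eta B}$, and let $F$ be a random map to $j$ bits. For a fixed set $T$, Hoeffding's inequality gives

$$\Pr\big(Q(F^{-1}(T))>\mu(T)+1/B\big)\le\exp(-2B^{-2}2^{j+\eta B}).$$

This survives a union bound over all $2^{2^j}$ sets and any $2^{O(B)}$ distributions. If $j_d>0$, the law of $\bar{\mathbf Y}$ given a regular $\mathbf x$ meets the mass bound with $j=j_d$ after discarding mass $o(1)$. If $j'_d>0$, so does its law given $(\mathbf v,\mathbf z)$ with $j=j'_d$, for $\mathbf z$ outside a set of conditional probability $o(1)$. Apply the argument to $F_d$ and to its first $j'_d$ bits, respectively.

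**Encoding and Decoding.** The parties alternate $2J$ blocks, starting with Alice, so $n=JB$. The first message is uniform. Each later message $M_i$ consists of the hash of the reduced output of block $i-1$, followed by fresh uniform bits. The codeword letters are the nominal letters. A party's record lists the messages it sent and decoded. For fixed $J$, the records agree with probability $1-o(1)$.

**Verifying (A2).** Let $\mathcal G$ be the event that both of the following hold:

- every reduced block Alice receives has type within $\zeta$ of $P_{\bar Y_b}$;
- every message she decodes begins with $F_f$ of the preceding reduced forward block.

This event is determined by $(\Omega_A,\bar{\mathbf Y}_f)$. Fix a strategy of Bob. Let $\Theta$ list, in order, the pairs $(M_i,F_f(\bar{\mathbf Y}_i))$ for Alice's first $J-1$ blocks. On $\mathcal G$, her record determines $\Theta$, so

$$H(W_A)\ge H(\Theta)-1-Jj_f\Pr(\mathcal G^c).$$

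Bob receives nothing while sending a block, so his input block is independent of that block's noise. For large $B$, an irregular block fails the type test with probability at least $1/2$. Each of his blocks is thus irregular with probability at most $2\Pr(\mathcal G^c)$.

Condition on his preceding input block and apply (9a). Each of Alice's messages then has entropy at least $i_f-o(B)-2i_f\Pr(\mathcal G^c)$, given the earlier entries of $\Theta$. Her own input block is regular with probability $1-o(1)$ for every message. By (9a) again, the following hash adds at least $j_f-o(B)$. Hence, for large $B$, (A2) holds with

$$\phi_A=(J-1)(i_f+j_f)-\eta n-J(2i_f+j_f)\mathbb 1[\mathcal G^c].$$

Define $\phi_B$ symmetrically, with no condition on the prefix of the first message. The same argument applies.

**Verifying (A1).** With honest parties, $\Pr(\mathcal G^c)\to0$. Hence $E\phi_A/n\ge I_f+\alpha_f-O(\eta+1/J)$, and similarly for Bob.

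Given $M_i$, Eve's $i$th block $\mathbf Z_i$ is independent of the past. The chain rule therefore gives

$$H(M^{2J}|\mathbf Z^{2J})\ge\sum_i\big[H(M_i|M^{i-1},\mathbf Z^{i-1})-I(M_i;\mathbf Z_i)\big].$$

By (8) and (9b), a backward block contributes at least

$$i_b-j_f+j'_f-B(I_b-s_b)-o(B)\ge B\big(s_b-[\alpha_f-\sigma_f]_+-\eta\big)-o(B).$$

Forward blocks satisfy the symmetric bound. Fano's inequality now gives $H(W_A|View_E)\ge n(R-O(\eta))$.

Take $\eta$ small, then $J$ large, then $B$ large. The protocol has $2n/B$ rounds and $\log|\mathcal W|\le n\max_d\log|\mathcal Y_d|$, so Lemma 1 proves the theorem. ∎

## Appendix B: Proof of Theorem 2, the Upper Bound

Fix an $(R,\delta)$-contributory protocol. Fano's inequality gives $H(S_A|S_B)\le\Delta$, where $\Delta=1+\delta\log|\mathcal S|$.

**Lemma 2.** Suppose Bob draws a random variable $\tau$ in advance and then follows a strategy depending on $\tau$. If $S_A$ has its honest distribution, then $H(S_A|\tau)\ge(1-3\delta)\log|\mathcal S|$.

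*Proof.* For each $\tau$, at most $|\mathcal S|^{1-\delta}$ keys have conditional probability at least $|\mathcal S|^{-(1-\delta)}$. By (2d), they have total conditional probability at most $\delta$. Also $\Pr(S_A=\bot)\le\delta$. Thus $-\log P(S_A|\tau)\ge(1-\delta)\log|\mathcal S|$ with probability at least $1-2\delta$. ∎

Let Bob replace each received letter by a fresh sample from $P_{Y_f|\bar Y_f}$, and otherwise act honestly. This preserves the law of $(S_A,S_B,\bar{\mathbf Y}_f)$. Let $\tau$ contain all his randomness. Then $S_B$ is a function of $(\tau,\bar{\mathbf Y}_f)$, and Lemma 2 gives

$$(1-3\delta)\log|\mathcal S|\le H(\bar{\mathbf Y}_f)+\Delta\le n_fH(\bar Y_f)+\Delta.\tag{10}$$

Here $P_{X_f}$ is the time average of the honest input distributions. The symmetric inequality holds for the backward channel.

The remaining bound is the argument of [5]. Let $A,B,E$ be the three views, and suppose Alice next sends $\mathbf X$, with outputs $(\mathbf Y,\mathbf Z)$. Then

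$$I(A;B,\mathbf Y|E,\mathbf Z)\le I(A,\mathbf Z;B|E)+I(A;\mathbf Y|B,E,\mathbf Z)\le I(A;B|E)+I(\mathbf X;\mathbf Y|\mathbf Z).\tag{11}$$

Apply (11), or its mirror image, to every use. Since $I(X;Y|Z)$ is concave in $P_X$, (2c) gives

$$(1-\delta)\log|\mathcal S|\le n_fI(X_f;Y_f|Z_f)+n_bI(X_b;Y_b|Z_b)+\Delta,$$

with the same averaged inputs as in (10). Divide the three bounds by $N$ and take the limit. ∎

## Appendix C: Proof of Theorem 3, Matching Bounds

Take a maximizer of (4), with value $R$. In each direction choose the variables as follows.

- In case (a), replace $X$ by the minimizer defining $\nu_d$. This preserves $H(\bar Y)$ and does not decrease $I(X;Y)$. Take $V=X$ and $U$ constant.
- In case (b), take $V=Y$ and $U$ constant. Then $\nu_d=0$ and $s_d=\lambda_dH(Y|Z)$.
- In case (c), take $V=X$ and $U=Z$. The output law determines the input law, so $\nu_d=\sigma_d=\lambda_dH(\bar Y|X)$.

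In every case,

$$s_d=\lambda_dI(X_d;Y_d|Z_d),\qquad I_d+\nu_d=\lambda_dH(\bar Y_d),\qquad\nu_d\le\sigma_d.$$

Put $\alpha_d=[R-I_d]_+$, so that $\alpha_d\le\nu_d\le\sigma_d$. Since $R\le s_f+s_b\le I_f+I_b$, we also have $\alpha_f\le I_b$ and $\alpha_b\le I_f$. All three terms of (3) are then at least $R$. ∎

## Appendix D: Proofs of Theorems 4 and 5

We use the strong functional representation lemma [17, Theorem 1]. It states that any finite pair $(G,X)$ can be realized with $X$ a function of $(G,\tau)$, where $\tau$ is independent of $G$ and

$$H(X|\tau)\le I(G;X)+\log(I(G;X)+1)+4.$$

If $X$ is a string of $k$ bits, this representation satisfies

$$H(X|G)+H(X|\tau)\le k+\log(k+1)+4.\tag{12}$$

**A converse for $\mathcal D(k_f,k_b,m)$.** Take a sequence of protocols achieving rate $R$. Cut each schedule into segments, each with a single sender. Let $\mathbf x_j$ be the secret bits sent in segment $j$. Let $G_j$ consist of the sender's earlier inputs and outputs and the bits $r$ that he or she sends in that segment.

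Given a party's own past inputs and outputs, its private randomness is independent of the rest of the execution so far. We may therefore let each party sample its next inputs, and finally its key, from their conditional law given that history. This leaves the joint law of all channel variables and keys unchanged. In particular, we may generate $\mathbf x_j$ from $(G_j,\tau_j)$ by any functional representation, with independent $\tau_j$ drawn in advance.

**Lemma 3.** For any such segments and representations,

$$NR\le\sum_jH(\mathbf x_j|G_j)+o(N),\tag{13}$$
$$NR\le k_fn_f+\sum_{j\text{ backward}}H(\mathbf x_j|\tau_j)+N\epsilon_m+o(N).\tag{14}$$

Inequality (14) also holds with the directions exchanged.

*Proof.* The secret bits $\mathbf x$ and $View_E$ determine all channel inputs and outputs. Given these, $S_A$ and $S_B$ are independent, so $H(S_A|\mathbf x,View_E)\le\Delta$. Also, $G_j$ is a function of $View_E$ and the earlier secret bits. Hence

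$$H(S_A|View_E)\le H(\mathbf x|View_E)+\Delta\le\sum_jH(\mathbf x_j|G_j)+\Delta,$$

and (2c) gives (13).

Let $\tau$ collect the $\tau_j$ of the backward segments. Apply (11) to each segment, conditionally on $\tau$ and with Eve removed. This gives

$$H(S_A|\tau)\le I(View_A;View_B|\tau)+\Delta\le\sum_jH(\mathbf x_j|\tau)+N\epsilon_m+\Delta.$$

Lemma 2 now gives (14). ∎

**Proof of Theorem 4.** The upper bound follows from the definitions. It is attained by two noiseless binary channels with constant $Z$.

For the lower bound, assume that $C_{sk}$ and $C_{coin}$ are positive. Run an ordinary SKE protocol, and identify its key alphabet with a cyclic group. Then run a protocol of rate near $C_{coin}$ with the same alphabet. Lemma 1 and the proof of Theorem 3 provide one for every large alphabet. Each party outputs the sum of its two results, or $\bot$ if either is $\bot$.

With honest parties the two executions are independent, so secrecy is preserved. An honest party's first result is fixed before the second execution, so it only translates the set $T$ in (2d). The rate approaches

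$$(1/C_{sk}+1/C_{coin})^{-1}\ge\tfrac12\min\{C_{sk},C_{coin}\}.$$

For sharpness, take $\mathcal D(0,k,m)$. Here $C_{sk}=k$, and (1) gives $C_{coin}\to k$ as $m\to\infty$. Use single channel uses as segments. Adding (13) and (14) and applying (12) gives

$$2C_{con}\le k+\log(k+1)+4+\epsilon_m.$$

Let $m\to\infty$ and then $k\to\infty$. ∎

**Proof of Theorem 5.** Sending uniform secret bits and applying (11) shows that $C_{sk}=1$. Formula (1) gives $C_{coin}\ge1$. Adding the two versions of (14) gives

$$2NR\le N+\sum_jH(\mathbf x_j|\tau_j)+2N\epsilon_m+o(N).\tag{15}$$

*Few rounds.* Suppose there are $\rho N$ rounds, and use them as segments. By (12), (13), (15) and the concavity of the logarithm,

$$3R\le2+2\epsilon_m+\rho\log(1+1/\rho)+4\rho+o(1).$$

This proves the upper bound on $C^{sub}_{con}$ and the claim of $\Omega(N)$ rounds.

For the lower bound, use Theorem 1 with uniform $V_d=(x,r)$, $U_d=r$, $\lambda_d=1/2$ and $\alpha_d=1/6$. Then $I_d\ge s_d=1/2$, $\sigma_d=0$ and $\nu_d\ge(\log m-\epsilon_m)/2\ge1/6$. The resulting rate is $2/3$.

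*Unrestricted rounds: converse.* For a random variable $\pi\in[0,1]$ with tail function $Q(u)=\Pr(\pi>u)$, define

$$a(\pi)=Eh(\pi)=\int_0^1h'(u)Q(u)\,du,\qquad b(\pi)=\int_0^1h(Q(u))\,du.$$

The second functional is the one in [17, Proposition 1]. We have $h'(u)=\log\frac{1-u}{u}$ and $\max_{0\le q\le1}\{zq+h(q)\}=\log(1+2^z)$. Maximizing under the integral gives, for every $w>0$,

$$w\,a(\pi)+b(\pi)\le\Gamma(w).\tag{16}$$

Equality holds for the tail function

$$Q_w(u)=\frac{(1-u)^w}{u^w+(1-u)^w}.$$

Use single channel uses as segments. Put $\pi_t=\Pr(x_t=1|G_t)$, and represent $x_t=\mathbb 1[\tau_t<\pi_t]$ with $\tau_t$ uniform on $[0,1]$. Then $H(x_t|G_t)=a(\pi_t)$ and $H(x_t|\tau_t)=b(\pi_t)$. Add $w$ times (13) to (15) and apply (16). This gives $(w+2)R\le1+\Gamma(w)+2\epsilon_m$, so $C_{con}\le c^*+\epsilon_m$.

*Unrestricted rounds: achievability.* Let $a_w,b_w$ be the values of the two functionals at $Q_w$. By dominated convergence they are continuous in $w$. The pair $(a_w,b_w)$ tends to $(0,1)$ as $w\to0$ and to $(1,0)$ as $w\to\infty$. We can therefore choose $w$ with $2a_w=1+b_w$. Equality in (16) gives

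$$a_w=\frac{1+b_w}{2}=\frac{1+\Gamma(w)}{w+2}\ge c^*.\tag{17}$$

Put $\pi(y)=Q_w^{-1}(y/m)$, which decreases in $y$. For uniform $y$, let $a^{(m)}$ and $b^{(m)}$ be the two functionals of $\pi(y)$. They converge to $a_w$ and $b_w$ as $m\to\infty$. The law with tail $Q_w$ is symmetric about $1/2$, and $P(\cdot|r)$ tends to uniform. Hence

$$h_m:=\min_r h\Big(\sum_yP(y|r)\pi(y)\Big)\to1.$$

The base protocol has $n=2J$ uses and changes direction after every use, starting with Alice. The nominal letter is the bit $x_t$. The kernel appends a fresh uniform $r_t$, and it is probing because the $\theta_y$ are distinct. The bit $x_1$ is uniform. For $t>1$, the sender has just received $y_{t-1}$ and sets $x_t=1$ with probability $\pi(y_{t-1})$. Both records equal $x^n$. With honest parties,

$$H(x^n|View_E)=1+(n-1)a^{(m)}.\tag{18}$$

Define $\psi(y)=m[h(y/m)-h((y-1)/m)]$. For a uniform $y$ and any bit $x$ jointly distributed with it, we claim that

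$$E[x\psi(y)]\le H(x).\tag{19}$$

Indeed, $\psi$ is decreasing. For fixed $p=\Pr(x=1)$, the left side is thus largest when $x=1$ is placed on the smallest values of $y$. It then equals the value at $p$ of the linear interpolation of $h$ between multiples of $1/m$. By concavity this is at most $h(p)$.

For the honest rule, each set $\{y:\pi(y)>u\}$ is an initial interval of $[m]$. Summing $\psi$ over this interval and integrating over $u$ gives $E[x\psi(y)]=b^{(m)}$.

Now let Alice be honest and Bob arbitrary. For even $t$, the symbol $y_{t-1}$ is uniform and independent of $x^{t-1}$. Applying (19) conditionally gives $H(x_t|x^{t-1})\ge E[x_t\psi(y_{t-1})]$. For odd $t>1$, we have $H(x_t|x^{t-1},r_{t-1})\ge h_m$, and also $H(x_1)=1$. The same reasoning applies to an honest Bob. Hence (A2) holds with

$$\phi_A=Jh_m+\sum_{t\text{ even}}x_t\psi(y_{t-1}),\qquad\phi_B=Jh_m+\sum_{t\text{ odd},\,t>1}x_t\psi(y_{t-1}).$$

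Their honest means are at least $Jh_m+(J-1)b^{(m)}$. By (18) and Lemma 1, letting $J\to\infty$,

$$C_{con}\ge\min\{a^{(m)},(h_m+b^{(m)})/2\}.$$

By (17), the limit of the right side is at least $c^*$. Together with the converse, this proves $C_{con}\to c^*$.

Finally, a uniform $\pi$ has $a(\pi)=b(\pi)=\frac12\log e$. By (16), $\Gamma(w)\ge\frac{w+1}{2}\log e$ for every $w$, and therefore $c^*\ge\frac12\log e$. ∎

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[4] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

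[5] H. Ahmadi and R. Safavi-Naini, "Secret key establishment over a pair of independent broadcast channels," arXiv:1001.3908, 2010.

[6] H. Ahmadi and R. Safavi-Naini, "New results on secret key establishment over a pair of broadcast channels," arXiv:1004.4334, 2010.

[7] C. J. Mitchell, M. Ward, and P. Wilson, "Key control in key agreement protocols," *Electronics Letters*, vol. 34, 1998.

[8] S. Venkatesan and V. Anantharam, "The common randomness capacity of a pair of independent discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[9] H. Ahmadi and R. Safavi-Naini, "Secret keys from channel noise," *EUROCRYPT*, 2011.

[10] O. Goldreich, S. Goldwasser, and N. Linial, "Fault-tolerant computation in the full information model," *SIAM J. Comput.*, vol. 27, 1998.

[11] A. Winter, A. C. A. Nascimento, and H. Imai, "Commitment capacity of discrete memoryless channels," arXiv:cs/0304014, 2003.

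[12] D. Hofheinz, J. Müller-Quade, and D. Unruh, "On the (im-)possibility of extending coin toss," *J. Cryptology*, vol. 31, 2018.

[13] D. L. Neuhoff and R. K. Gilbert, "Causal source codes," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[14] M. Fitzi, S. Wolf, and J. Wullschleger, "Pseudo-signatures, broadcast, and multi-party computation from correlated randomness," *CRYPTO*, 2004.

[15] N. Miller, P. Resnick, and R. Zeckhauser, "Eliciting informative feedback: The peer-prediction method," *Management Science*, vol. 51, 2005.

[16] F. Dupuis, O. Fawzi, and R. Renner, "Entropy accumulation," *Commun. Math. Phys.*, vol. 379, 2020.

[17] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018; arXiv:1701.02827.

[18] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.
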